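\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\dist}{\mathbf{dist}}
\newcommand{\proj}{\mathbf\Pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Price of Not Projecting in Primal-Dual Incremental Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal-dual incremental gradient (PDIG) method handles $m$ conic constraint
blocks through matrix-vector products, because projecting onto even one block is
too expensive. We ask how much is lost by not projecting. If the blocks have
condition number $\chi$, then inner solvers and full-matrix primal-dual methods
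lose a factor $\chi$. We show that the optimal loss for deterministic methods is
$\Theta(1+\chi/\sqrt m)$. Thus exact projections improve the worst-case rate only
by a constant until the condition number exceeds $\sqrt m$. The optimal factor is
attained by a cyclic variant of PDIG and, up to logarithms, by a method that
stores $\mathcal O(\log m)$ primal vectors. Every deterministic method that
processes the blocks simultaneously loses the full factor $\chi$.
\end{abstract}
\noindent\textbf{\textit{keywords:}} Incremental Gradient; Primal-Dual Method;
Conic Constraints; Oracle Complexity.

\section{Introduction}
Incremental methods read the data of a large problem one block at a time. We
study them on the problem
\begin{align}\label{p1}
f^*\triangleq\min_{x\in X}\ f(x)\triangleq\sum_{i=1}^m f_i(x)\quad\mbox{s.t.}\quad
A_ix-b_i\in-\cK_i,\quad i=1,\dots,m,
\end{align}
where $m\ge2$, each $f_i:\R^n\to\R$ is convex, $A_i\in\R^{d_i\times n}$ satisfies
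$\|A_i\|\le a$, $\cK_i$ is a closed convex cone, and $X$ is closed and convex.
Jalilzadeh \cite{jal} introduced PDIG for the case in which projections onto $X$
and $\cK_i$ are cheap but projections onto the preimage sets
\[
C_i\triangleq\{x\in\R^n\mid A_ix-b_i\in-\cK_i\}
\]
are not. Our question is how much faster a method could be if it were given the
projections onto the sets $C_i$ for free.

\paragraph{Motivation.} The answer must depend on how well the data
$(A_i,b_i,\cK_i)$ describe $C_i$. We say that the blocks have \emph{condition
number} $\chi\ge1$ if
\begin{align}\label{cond}
a\,\dist_{C_i}(x)\le\chi\,\dist_{-\cK_i}(A_ix-b_i)
\qquad\mbox{for all }x\in\R^n\mbox{ and all }i.
\end{align}
For the two applications in \cite{jal} this is a familiar quantity.

\paragraph{Example 1.} (Basis pursuit denoising) The constraint
$\|\hat A_ix-\hat b_i\|\le\varepsilon$ is a second-order cone block, and $C_i$ is
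an ellipsoidal cylinder. If $\hat A_i$ has full row rank and singular values in
$[a/\chi_0,a]$, then \eqref{cond} holds with $\chi=\sqrt2\chi_0$.

\paragraph{Example 2.} (Constrained Lasso) For linear inequalities, $\chi/a$ is a
Hoffman constant of the block. For linear equations, \eqref{cond} says that the
nonzero singular values of $A_i$ lie in $[a/\chi,a]$. Conjugate gradients then
computes one projection with $\mathcal O(\chi)$ products per digit. This suggests
that not projecting costs a factor $\chi$. We show that it costs much less.

\paragraph{Related work.} Let $A$ be the stacked matrix, let $D$ bound the initial
distance to a solution, and let $B$ bound a multiplier $y^*$. Let $G$ bound
$(m\sum_i\|A_i^Ty_i^*\|^2)^{1/2}$ plus the Lipschitz constants of the $f_i$. The
vectors $A_i^Ty_i^*$ are normals to the sets $C_i$, so $G$ does not depend on how
these sets are described. The bound $B$ does, and under \eqref{cond} one can take
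$aB=\chi G/\sqrt m$ (Lemma \ref{lem:mult}).

The bound stated in \cite{jal} after $K$ epochs is $\mathcal O(1/\sqrt K)$, with a
constant that grows with $m$ and $aB$. For linear objectives, consensus ADMM with
exact projections has error $\mathcal O(GD/K)$ \cite{boyd,heyuan}. Without
projections, the method of Chambolle and Pock \cite{cp} has error
$\mathcal O(\|A\|BD/K)=\mathcal O(\chi GD/K)$, and the rate $\|A\|BD/K$ is optimal
among methods that access $A$ as a whole \cite{ox}. Randomized block methods
replace $\|A\|$ by $a$, in expectation \cite{spdhg,acw}. For cyclic methods, the
rates in \cite{coder} involve constants formed from the whole matrix, and cyclic
coordinate descent can be much slower than its randomized version \cite{sunye}.
Block Kaczmarz methods with inexact projections rely on well-conditioned blocks or
on inner solvers \cite{nt,lr}.

The closest deterministic result that we know is the symmetric Gauss--Seidel
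theorem of Li, Sun and Toh \cite{lst}, which gives rates in the norm of a
preconditioner. For equality blocks, bounding that norm at $y^*$ and tuning the
diagonal leads to the factor $\sqrt\chi+\chi/\sqrt m$.

\paragraph{Contribution.} For linear objectives we determine the optimal
worst-case error of deterministic methods after $mK$ accesses to the blocks. Up to
absolute constants, for $K\ge\chi^2$ and in high dimension, it is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Access to the blocks & Optimal error\\ \hline
exact projections, one block at a time & $GD/K$\\
matrix-vector products, one block at a time & $(1+\chi/\sqrt m)\,GD/K$\\
matrix-vector products, all blocks simultaneously & $\chi\,GD/K$\\ \hline
\end{tabular}
\end{center}
The second row is our main result. For $\chi\le\sqrt m$, a product is worth as
much as a projection. For $\chi\ge\sqrt m$, the error is $\mathcal O(aBD/K)$, so
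any fixed cyclic order attains the randomized rate with certainty and beats all
simultaneous deterministic methods by a factor $\sqrt m$. The upper bound covers
all cones and extends to nonsmooth $f_i$. The same proof shows that, with new
step-sizes, $B$ enters the error of PDIG itself only through the term $aBD/K$.

Section \ref{sec:assump} lists the assumptions. Section \ref{sec:rate} presents
the methods and their rates, and Section \ref{sec:lower} proves the lower bounds.

\section{Assumptions and definitions}\label{sec:assump}
\paragraph{Notation.} Norms without a subscript are Euclidean or spectral, and
$\proj_S$ is the projection onto $S$. We write $d=\sum_id_i$, $b=[b_i]_{i=1}^m$
and $\cK=\prod_i\cK_i$. The dual cone is $\cK^*$. Moreau's decomposition gives
$\dist_{-\cK}(u)^2=\|\proj_{\cK^*}(u)\|^2=\ip{\proj_{\cK^*}(u)}{u}$. A primal-dual
solution is a minimizer $x^*$ of \eqref{p1} together with $y^*\in\cK^*$ such that
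\begin{align}\label{saddle}
f(x)+\ip{y^*}{Ax-b}\ge f^*\qquad\mbox{for all }x\in X.
\end{align}
Then $\ip{y_i^*}{A_ix^*-b_i}=0$, and $A_i^Ty_i^*$ is normal to $C_i$ at $x^*$.

\begin{assumption}\label{as}
The following hold, where $x_1\in X$ is the starting point and $D,G>0$.\\
(a) There is a primal-dual solution with $\|x_1-x^*\|\le D$ and $\|y^*\|\le B$.\\
(b) Each $f_i$ is $L$-Lipschitz, and any two of its subgradients, at any points,
differ by at most $M$.\\
(c) $mL+\big(m\sum_i\|A_i^Ty_i^*\|^2\big)^{1/2}\le G$.
\end{assumption}
One can always take $M=2L$, and $M=0$ if the $f_i$ are linear. To compare methods
with and without projections, we use an error that does not depend on the
description of the sets.

\begin{definition}
Let $\delta(x)\triangleq\big(\frac1m\sum_i\dist_{C_i}(x)^2\big)^{1/2}$ and
$\cE(x)\triangleq\max\{|f(x)-f^*|,\ G\delta(x)\}$.
\end{definition}
On $X$ the absolute value can be dropped, because \eqref{saddle} gives
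\begin{align}\label{below}
f^*-f(x)\le\sum_i\ip{A_i^Ty_i^*}{x-x^*}
\le\sum_i\|A_i^Ty_i^*\|\,\dist_{C_i}(x)\le G\delta(x).
\end{align}
The next lemma is the standard link between error bounds and multipliers.

\begin{lemma}\label{lem:mult}
Suppose \eqref{cond} holds and $v$ is normal to $C_i$ at $z\in C_i$. Then
$v=A_i^Ty$ for some $y\in\cK_i^*$ with $\ip{y}{A_iz-b_i}=0$ and
$a\|y\|\le\chi\|v\|$. In particular, in Assumption \ref{as} one may take
$B=\chi G/(a\sqrt m)$.
\end{lemma}
\begin{proof}
For all $x$ we have
$\ip{v}{x-z}\le\|v\|\dist_{C_i}(x)\le\frac{\chi\|v\|}{a}\dist_{-\cK_i}(A_ix-b_i)$,
with equality at $x=z$. So $v$ is a subgradient of the last function at $z$. The
subgradients of $\dist_{-\cK_i}$ at $u\in-\cK_i$ are the vectors of $\cK_i^*$ that
are orthogonal to $u$ and have norm at most one. The chain rule gives the first
claim. Applying it to $z=x^*$ and $v=A_i^Ty_i^*$ for each $i$ gives a multiplier
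of norm at most $\chi G/(a\sqrt m)$. It changes neither the vectors $A_i^Ty_i^*$
nor the left side of \eqref{saddle}.
\end{proof}

\section{Convergence analysis}\label{sec:rate}
Algorithm \ref{alg} contains both PDIG and its anchored variant.

\begin{algorithm}[htbp]
\caption{PDIG ($\beta=0$) and anchored PDIG ($\beta=1/(m\gamma)$)}\label{alg}
{\bf input:} $x_1\in X$, $\gamma>0$ and $\beta$; let $\eta=1/(2\gamma a^2)$,
$z_1=x_1$, $y_{1,i}=0\in\R^{d_i}$, $\lambda_{1,i}=0\in\R^n$\\
{\bf for} $k=1,\dots,K$ {\bf do}\\
\mbox{}\quad $x_{k,1}\gets x_k$;\\
\mbox{}\quad{\bf for} $i=1,\dots,m$ {\bf do}\\
\mbox{}\qquad $p_{k,i}\gets\proj_{\cK_i^*}\big(y_{k,i}+\eta(A_ix_{k,i}-b_i)\big)$,
and pick $g_{k,i}\in\partial f_i(x_{k,i})$;\\
\mbox{}\qquad $x_{k,i+1}\gets\arg\min_{x\in X}\big\{
\ip{g_{k,i}+A_i^Tp_{k,i}+\lambda_{k,i}}{x}+\frac\beta2\|x-z_k\|^2
+\frac1{2\gamma}\|x-x_{k,i}\|^2\big\}$;\\
\mbox{}\qquad
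$y_{k+1,i}\gets\proj_{\cK_i^*}\big(p_{k,i}+\eta A_i(x_{k,i+1}-x_{k,i})\big)$;\\
\mbox{}\quad{\bf end for}\\
\mbox{}\quad $x_{k+1}\gets x_{k,m+1}$, \ $z_{k+1}\gets\frac1m\sum_ix_{k,i+1}$, \
$\lambda_{k+1,i}\gets\lambda_{k,i}+\beta(x_{k,i+1}-z_{k+1})$ for all $i$;\\
{\bf end for}\\
{\bf output:} $\bar x=\frac1K\sum_{k=1}^Kz_{k+1}$
\end{algorithm}

The primal update is one projection onto $X$, and each step uses three products
with $A_i$ or $A_i^T$. For $\beta=0$ this is the iteration of \cite{jal} with
constant step-sizes, written in a predictor-corrector form in the spirit of
\cite{ct}. We average all sub-iterates, and we do not truncate the multipliers.
(The truncation set in \cite{jal}, a product of balls of radius $(B+1)/\sqrt m$,
need not contain $y^*$.) The updates of $z$ and $\lambda$ are those of consensus
ADMM \cite{boyd}.

The gain comes from handing a single proximal center from block to block. One
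primal distance then pays for all $m$ linearizations, and the dual step can be
about $m$ times larger than a simultaneous update allows. The blocks are enforced
at different points, and the anchor $z$ reconciles these points at a cost that
does not involve $\chi$.

\begin{theorem}\label{th1}
Suppose Assumption \ref{as} holds. Let $\omega=1$ for anchored PDIG and
$\omega=\sqrt{mK}$ for PDIG. Choose $\gamma=D/Q$, where
$Q\triangleq\omega G+aB+M\sqrt{2mK}$.\\
(a) The output of Algorithm \ref{alg} satisfies
\[
|f(\bar x)-f^*|\le\frac{5DQ}{K},\qquad
\dist_{-\cK}(A\bar x-b)\le\frac{5(1+\omega\sqrt m)aD}{K}.
\]
(b) If \eqref{cond} holds and $B=\chi G/(a\sqrt m)$, then
\[
\cE(\bar x)\le5\Big(\omega+\frac{\chi}{\sqrt m}\Big)\frac{GD}{K}
+5MD\sqrt{\frac{2m}{K}}.
\]
(c) Consider the projected version, in which $p_{k,i}=0$, the primal update is
taken over $X\cap C_i$, and $aB$ is omitted from $Q$. It satisfies the bound in
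(b) with $\chi$ replaced by $0$.
\end{theorem}

For feasibility problems the same factor appears in a linear rate, and $\gamma$
needs no tuning.

\begin{corollary}\label{cor}
Let all $f_i=0$ and $C\triangleq X\cap\bigcap_iC_i\ne\emptyset$. Suppose that
\eqref{cond} holds and that $\dist_C(x)\le\kappa\,\delta(x)$ on $X$. Then anchored
PDIG with any $\gamma>0$ and $K\ge4\kappa(1+\chi/\sqrt m)$ gives
$\dist_C(\bar x)\le\frac12\dist_C(x_1)$.
\end{corollary}

Anchored PDIG stores $\mathcal O(mn+d)$ numbers, a cost that PDIG was designed to
avoid. Nearly all of this memory can be traded for logarithmic factors if passes
in both directions are allowed.

\begin{theorem}\label{th2}
Suppose Assumption \ref{as} and \eqref{cond} hold, $X$ has diameter at most $D$,
and the proximal map of $f$ over $X$ is available, as it is for linear $f$. There
is a deterministic method that stores $\mathcal O(n\log m+d)$ numbers, makes
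$\mathcal O(K\log^2m\,\log(2K))$ passes of matrix-vector products over the blocks,
and returns $\bar x\in X$ with $\cE(\bar x)\le5(2+\chi/\sqrt m)GD/K$.
\end{theorem}

To prove Theorem \ref{th1} we give each block its own average
$u_i\triangleq\frac1K\sum_kx_{k,i+1}$, so that $\bar x=\frac1m\sum_iu_i$. We
measure the objective error, the residual and the disagreement of these points by
\[
\varphi\triangleq\sum_if_i(u_i)-f^*,\qquad
r^2\triangleq\frac1{a^2}\sum_i\dist_{-\cK_i}(A_iu_i-b_i)^2,\qquad
\rho^2\triangleq\frac1m\sum_i\|u_i-\bar x\|^2.
\]
Here $r^2$ is a sum over the blocks while $\rho^2$ is a mean. The next lemma
controls both, and this difference in scaling is the source of the factor
$\sqrt m$.

\begin{lemma}\label{lem:main}
Under Assumption \ref{as}, for every $\gamma>0$,
\begin{align}\label{master}
\varphi+\frac{K}{4\gamma}\Big(r^2+\frac{\rho^2}{\omega^2}\Big)
\le\frac{D^2}{\gamma K}+2m\gamma M^2 .
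\end{align}
The projected version satisfies the same inequality, with $r=0$.
\end{lemma}
\begin{proof}
Fix a step $(k,i)$. Write $x=x_{k,i}$, $x^+=x_{k,i+1}$, $p=p_{k,i}$, $g=g_{k,i}$,
$\Delta=\Delta_{k,i}\triangleq x^+-x$ and
$s_{k,i}\triangleq\lambda_{k,i}+\beta(x^+-z_k)$. Let $y=[y_i]_{i=1}^m\in\cK^*$ be
arbitrary. The optimality condition of the first projection and the
nonexpansiveness of the second give
\begin{align*}
\|p-y_i\|^2&\le\|y_{k,i}-y_i\|^2+2\eta\ip{A_ix-b_i}{p-y_i},\\
\|y_{k+1,i}-y_i\|^2&\le\|p-y_i\|^2+2\eta\ip{A_i\Delta}{p-y_i}
+\eta^2a^2\|\Delta\|^2 .
\end{align*}
Adding them and using $\eta=1/(2\gamma a^2)$, we obtain
\begin{align}\label{dual}
\ip{y_i-p}{A_ix^+-b_i}\le\gamma a^2\big(\|y_{k,i}-y_i\|^2-\|y_{k+1,i}-y_i\|^2\big)
+\tfrac1{4\gamma}\|\Delta\|^2 .
\end{align}
The optimality condition of the primal update gives
\begin{align}\label{primal}
\ip{g+A_i^Tp+s_{k,i}}{x^+-x^*}
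\le\tfrac1{2\gamma}\big(\|x-x^*\|^2-\|x^+-x^*\|^2-\|\Delta\|^2\big).
\end{align}
Since $x^*$ is feasible, $\ip{A_i^Tp}{x^+-x^*}\ge\ip{p}{A_ix^+-b_i}$. By
Assumption \ref{as}(b), $f_i(x^+)\le f_i(x)+\ip{g}{\Delta}+M\|\Delta\|$. Hence, by
convexity and Young's inequality,
\[
\ip{g}{x^+-x^*}\ge f_i(x^+)-f_i(x^*)-2\gamma M^2-\tfrac1{8\gamma}\|\Delta\|^2 .
\]
We add \eqref{dual} and \eqref{primal} and sum over all steps. The primal
distances telescope along the whole sequence of $mK$ steps, and the dual distances
telescope block by block. Dividing by $K$ and using Jensen's inequality,
\begin{align}\label{summed}
\varphi+\sum_i\ip{y_i}{A_iu_i-b_i}-\frac{\gamma a^2}{K}\|y\|^2+\frac TK
\le\frac{D^2}{2\gamma K}+2m\gamma M^2,
\end{align}
where $T\triangleq\sum_{k,i}\big(\ip{s_{k,i}}{x_{k,i+1}-x^*}
+\frac1{8\gamma}\|\Delta_{k,i}\|^2\big)$. For
$y_i=\frac{K}{2\gamma a^2}\proj_{\cK_i^*}(A_iu_i-b_i)$, the terms involving $y$
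add up to $Kr^2/(4\gamma)$. It therefore suffices to prove
\begin{align}\label{T}
T\ge\frac{K^2\rho^2}{4\gamma\omega^2}-\frac{D^2}{2\gamma}.
\end{align}

For PDIG we have $s_{k,i}=0$ and $u_i-u_1=\frac1K\sum_k\sum_{j=2}^i\Delta_{k,j}$.
The Cauchy--Schwarz inequality gives
\[
\rho^2\le\frac1m\sum_i\|u_i-u_1\|^2
\le\frac{m}{2K}\sum_{k,j}\|\Delta_{k,j}\|^2=\frac{4\gamma mT}{K},
\]
which implies \eqref{T} with $\omega^2=mK$.

For anchored PDIG we have $s_{k,i}=\lambda_{k+1,i}+\beta(z_{k+1}-z_k)$ and
$\sum_i\lambda_{k+1,i}=0$. Therefore
\begin{align*}
\sum_i\ip{s_{k,i}}{x_{k,i+1}-x^*}
&=\tfrac1\beta\ip{\lambda_{k+1}}{\lambda_{k+1}-\lambda_k}
+m\beta\ip{z_{k+1}-z_k}{z_{k+1}-x^*}\\
&\ge\tfrac1{2\beta}\big(\|\lambda_{k+1}\|^2-\|\lambda_k\|^2\big)
+\tfrac{m\beta}2\big(\|z_{k+1}-x^*\|^2-\|z_k-x^*\|^2\big).
\end{align*}
We sum over $k$ and use $\lambda_{K+1,i}=\beta K(u_i-\bar x)$ and
$m\beta=1/\gamma$. This gives $T\ge(K^2\rho^2-D^2)/(2\gamma)$, which implies
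\eqref{T} with $\omega=1$.

In the projected version $u_i\in C_i$, so $r=0$. Inequality \eqref{primal} holds
with $p=0$ and yields \eqref{summed} with $y=0$. The proof of \eqref{T} is
unchanged.
\end{proof}

\paragraph{Proof of Theorem \ref{th1}.}
Let $W\triangleq\frac KD(r^2+\rho^2/\omega^2)^{1/2}$ and
$\theta\triangleq(\omega G+aB)/Q\in(0,1]$. With $\gamma=D/Q$, inequality
\eqref{master} reads
\begin{align}\label{scaled}
\varphi\le\big(1+(1-\theta)^2-W^2/4\big)DQ/K .
\end{align}
Lipschitz continuity gives $|f(\bar x)-f^*-\varphi|\le mL\rho$. By \eqref{saddle},
\[
f(\bar x)-f^*\ge-\sum_i\ip{y_i^*}{A_iu_i-b_i}-\sum_i\ip{A_i^Ty_i^*}{\bar x-u_i}
\ge-aBr-(G-mL)\rho .
\]
So both $f(\bar x)-f^*$ and $\varphi$ are at least $-aBr-G\rho\ge-\theta WDQ/K$.
Now \eqref{scaled} gives $W^2/4\le1+(1-\theta)^2+\theta W$. If $W\ge1$, the right
side is at most $1+W$. Hence $W\le2+2\sqrt2<5$, and $f(\bar x)-f^*\ge-5DQ/K$. In
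the other direction,
\[
f(\bar x)-f^*\le\varphi+G\rho\le(2+W-W^2/4)DQ/K\le3DQ/K .
\]
The triangle inequality gives $\dist_{-\cK}(A\bar x-b)\le ar+a\sqrt m\rho$ and,
under \eqref{cond},
\begin{align}\label{delta}
\delta(\bar x)\le\rho+\chi r/\sqrt m .
\end{align}
Since $r\le5D/K$ and $\rho\le5\omega D/K$, parts (a) and (b) follow. In part (c)
we have $r=0$, so the terms containing $B$ and $\chi$ disappear from the same
argument. \qed

\paragraph{Proof of Corollary \ref{cor}.}
Apply Lemma \ref{lem:main} with $x^*=\proj_C(x_1)$, $y^*=0$, $D=\dist_C(x_1)$ and
$\varphi=M=0$. It gives $r,\rho\le2D/K$, and \eqref{delta} completes the proof.
\qed

\medskip
For Theorem \ref{th2} we replace the anchor by a multilevel norm on the
multipliers. Let $J=\lceil\log_2m\rceil$ and $\Lambda=J+2$. At each level
$j=0,\dots,J$, cut $\{1,\dots,m\}$ into consecutive intervals of length $2^j$, the
last one possibly shorter. Define a matrix $H\succ0$ by
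\[
\|y\|_H^2=\ip{y}{Hy}\triangleq a^2\|y\|^2+\sum_I\|S_Iy\|^2,\qquad
S_Iy\triangleq\sum_{i\in I}A_i^Ty_i,
\]
where $I$ runs over the intervals of all levels. The top level is a single
interval, and the lengths of the intervals containing a given index sum to less
than $4m$. Hence
\begin{align}\label{H}
\|A^Ty\|^2\le\|y\|_H^2\le a^2\|y\|^2+4m\sum_i\|A_i^Ty_i\|^2 .
\end{align}
Although $H$ may be ill conditioned, damped Gauss--Seidel sweeps converge quickly
for it. The proof uses the classical dyadic splitting of a triangular matrix; see
\cite{oz} for the role of triangular truncation in Gauss--Seidel methods.

\begin{lemma}\label{lem:gs}
Let $F(y)=\frac12\|y\|_H^2-\ip{v}{y}$, and let $\hat y$ minimize $F$ over $\cK^*$.
Given $y\in\cK^*$, one can compute in $\mathcal O(1)$ passes and
$\mathcal O(n\log m+d)$ memory a point $y'\in\cK^*$ with
\[
F(y')-F(\hat y)\le\Big(1-\frac1{4(1+\Lambda^2)}\Big)\big(F(y)-F(\hat y)\big).
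\]
\end{lemma}
\begin{proof}
Let $P$ be the strictly lower block triangular part of $H$ plus $\Lambda a^2$
times the identity. The diagonal blocks of $H$ have norm at most $\Lambda a^2$, so
$P+P^T\succeq H$. Group each pair of distinct indices by the lowest interval $I$
that contains both. If $I^-$ and $I^+$ are the left and right parts of $I$ one
level down, then
\[
\ip{u}{P\xi}=\Lambda a^2\ip{u}{\xi}+\sum_In_I\ip{S_{I^+}u}{S_{I^-}\xi},
\]
where $n_I\le J$ counts the levels from that of $I$ to the top. By
Cauchy--Schwarz, $|\ip{u}{P\xi}|\le\Lambda\|u\|_H\|\xi\|_H$.

Define $\xi_1,\dots,\xi_m$ successively by
\[
y_i+\xi_i=\proj_{\cK_i^*}\Big(y_i-\tfrac1{\Lambda a^2}
\big(\nabla_iF(y)+\textstyle\sum_{l<i}H_{il}\xi_l\big)\Big),
\]
and put $y'=y+\xi/2\in\cK^*$. Since
$\sum_{l<i}H_{il}\xi_l=A_i\sum_{I\ni i}\sum_{l\in I,\,l<i}A_l^T\xi_l$, this takes
one pass with one running sum per level. In the same way, a product with $H$ takes
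one forward and one backward pass.

By construction, $\ip{\nabla F(y)+P\xi}{u-y-\xi}\ge0$ for all $u\in\cK^*$. Taking
$u=y$ gives $\psi\triangleq-\ip{\nabla F(y)}{\xi}\ge\frac12\|\xi\|_H^2$, so
$F(y')=F(y)-\frac\psi2+\frac18\|\xi\|_H^2\le F(y)-\frac\psi4$. Taking $u=\hat y$
gives
\begin{align*}
F(y)-F(\hat y)&=\ip{\nabla F(y)}{y-\hat y}-\tfrac12\|y-\hat y\|_H^2
\le\psi+\ip{P\xi}{\hat y-y}-\tfrac12\|y-\hat y\|_H^2\\
&\le\psi+\tfrac{\Lambda^2}2\|\xi\|_H^2\le(1+\Lambda^2)\psi .
\end{align*}
The two estimates together prove the claim.
\end{proof}

\paragraph{Proof of Theorem \ref{th2}.}
We run an inexact form of the iteration of \cite{cp} in the norm $\|\cdot\|_H$.
Put $Q=(2+\chi/\sqrt m)G$, $\gamma=D/Q$, $\zeta=D^2/(2\gamma K(K+1))$, $x_0=x_1$,
$y_1=0\in\R^d$ and $\Delta_k=x_k-x_{k-1}$. For $k=1,\dots,K$, let
$y_{k+1}\in\cK^*$ minimize
\[
F_k(y)\triangleq\tfrac\gamma2\|y-y_k\|_H^2+\tfrac{\gamma}{2K}\|y\|_H^2
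-\ip{y}{A(x_k+\Delta_k)-b}
\]
over $\cK^*$ up to an additive error $\zeta$. Then let $x_{k+1}$ minimize
$f(x)+\ip{A^Ty_{k+1}}{x}+\frac1{2\gamma}\|x-x_k\|^2$ over $X$. The output is
$\bar x=\frac1K\sum_kx_{k+1}$.

\emph{Cost.} For $y\in\cK^*$, feasibility of $x^*$ and \eqref{H} give
$\ip{y}{A(x_k+\Delta_k)-b}\le2D\|y\|_H$. The exact minimizer $\hat y$ satisfies
$\ip{\nabla F_k(\hat y)}{\hat y}=0$, so
$\gamma(1+\frac1K)\|\hat y\|_H\le\gamma\|y_k\|_H+2D$. Also
$\gamma\|y_{k+1}-\hat y\|_H\le\sqrt{2\gamma\zeta}\le D$. By induction
$\gamma\|y_k\|_H\le3(k-1)D$, and so
$F_k(0)-F_k(\hat y)=\frac\gamma2(1+\frac1K)\|\hat y\|_H^2\le18K^4\zeta$. Up to
scaling and a constant, $F_k$ has the form in Lemma \ref{lem:gs}. Starting from
$0$, we therefore obtain $y_{k+1}$ in $\mathcal O(\Lambda^2\log(2K))$ passes.

\emph{Error.} Fix $y\in\cK^*$. Compare $y_{k+1}$ with $(Ky_{k+1}+y)/(K+1)$ and use
that $F_k$ is $\gamma(1+\frac1K)$-strongly convex in $\|\cdot\|_H$. This gives
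$F_k(y_{k+1})+\frac\gamma2\|y-y_{k+1}\|_H^2\le F_k(y)+(K+1)\zeta$. With
$R\triangleq\frac{D^2}{2\gamma}+\frac\gamma2\|y\|_H^2$, it follows that
\[
\ip{y-y_{k+1}}{A(x_k+\Delta_k)-b}\le\tfrac\gamma2\big(\|y-y_k\|_H^2
-\|y-y_{k+1}\|_H^2-\|y_{k+1}-y_k\|_H^2\big)+\tfrac RK .
\]
The primal update and the feasibility of $x^*$ give
\[
f(x_{k+1})-f^*+\ip{y_{k+1}}{Ax_{k+1}-b}\le\tfrac1{2\gamma}
\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2-\|\Delta_{k+1}\|^2\big).
\]
By \eqref{H}, $\ip{y_{k+1}-y_k}{A\Delta_k}\le\frac\gamma2\|y_{k+1}-y_k\|_H^2
+\frac1{2\gamma}\|\Delta_k\|^2$. Adding these three inequalities yields
$f(x_{k+1})-f^*+\ip{y}{Ax_{k+1}-b}\le V_k-V_{k+1}+R/K$, where
\[
V_k\triangleq\tfrac1{2\gamma}\|x_k-x^*\|^2+\tfrac1{2\gamma}\|\Delta_k\|^2
+\tfrac\gamma2\|y-y_k\|_H^2-\ip{y-y_k}{A\Delta_k}.
\]
We have $V_1\le R$, and $V_k\ge0$ by \eqref{H}. Hence
\begin{align}\label{gap}
f(\bar x)-f^*+\ip{y}{A\bar x-b}\le2R/K\le5DQ/K
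\qquad\mbox{for all }y\in\cK^*\mbox{ with }\|y\|_H\le2Q .
\end{align}
Taking $y=0$ bounds $f(\bar x)-f^*$. If $\delta(\bar x)>0$, apply Lemma
\ref{lem:mult} to the normals
$\frac{G}{m\delta(\bar x)}(\bar x-\proj_{C_i}(\bar x))$. This gives $u\in\cK^*$
with $\ip{u}{A\bar x-b}=G\delta(\bar x)$ and, by \eqref{H}, $\|u\|_H\le Q$. The
dual solution from Lemma \ref{lem:mult} also has $\|y^*\|_H\le Q$. Taking
$y=y^*+u$ in \eqref{gap} and using \eqref{saddle}, we get
$G\delta(\bar x)\le5DQ/K$. Inequality \eqref{below} completes the proof. \qed

\section{Lower bounds}\label{sec:lower}
Let $\mathcal P$ be the following class of instances of \eqref{p1}. The set $X$ is
the ball of radius $D$ about $x_1=0$, the components are
$f_i(x)=\frac1m\ip{c}{x}$, and the constraints are $A_ix=0$. The nonzero singular
values of each $A_i$ lie in $[a/\chi,a]$, and Assumption \ref{as}(c) holds. A
method knows $c$ and all parameters. It learns about the matrices only through
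\emph{calls} $(i,x,y)\mapsto(A_ix,A_i^Ty)$. It may choose blocks and arguments
adaptively, and no span condition is imposed.

\begin{theorem}\label{th3}
Let $m$ be a multiple of $4$, let $K\ge\chi^2$ be an integer, and let
$n,d_i\ge11mK$. For every deterministic method there is an instance in
$\mathcal P$ on which its output $\hat x$ satisfies the following.\\
(a) If it makes at most $mK$ calls, each of which also returns $\proj_{C_i}(x)$
and $\proj_{X\cap C_i}(x)$, then $|f(\hat x)-f^*|\ge GD/(90K)$.\\
(b) If it makes at most $mK$ calls, then
$|f(\hat x)-f^*|\ge\chi GD/(270\sqrt m\,K)$.\\
(c) If it works in $K$ rounds, and in each round submits one call per block before
seeing any of the answers, then $|f(\hat x)-f^*|\ge\chi GD/(270K)$.
\end{theorem}

Part (a) matches Theorem \ref{th1}(c), and parts (a) and (b) together match
Theorem \ref{th1}(b), in both cases for anchored PDIG with $M=0$. Part (c) matches
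the rate of \cite{cp}. This establishes the table in the introduction.

The proof uses Nemirovski's resisting oracle \cite{nem,ox}, and part (a) adapts
the round structure of Woodworth and Srebro \cite{ws}. For (b) and (c) we cover a
long chain by overlapping short pieces, which keeps both $\chi$ and $G$ small.

\begin{proof}
Put $\ell=4K$ and $N=2\ell+2\le10K$. The instance consists of $\nu$ paths, where
$\nu=m/2$ in (b) and $\nu=1$ otherwise. Let $h=1$ in (a) and
$h=\lfloor(\chi+1)/2\rfloor\ge\chi/3$ otherwise. In all cases $2h-1\le\chi$ and
$N\ge2h^2$.

\emph{The instances.} Each path has a sign $\sigma=\pm1$ and vertices
$e_1,\dots,e_N\in\R^n$. The vertices of all paths together are orthonormal. The
\emph{links} of a path are
\[
v_j=e_j-e_{j+1}\quad(1\le j<N,\ j\ne\ell+1),\qquad
v_{\ell+1}=e_{\ell+1}-\sigma e_{\ell+2}.
\]
Link $j$ has \emph{depth} $\min\{j,N-j\}$. To each path we attach $m/(2\nu)$
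blocks of each type $\iota\in\{0,1\}$. A block of type $\iota$ may hold link $j$
of its path only if $j\not\equiv\iota h\pmod{2h}$. In (b) and (c) it holds all
such links. In (a) the adversary decides, and gives each link at least $m/4$
holders. With orthonormal vectors $w_{i,j}\in\R^{d_i}$, set
\[
A_i=\frac{a}{2\cos(\pi/4h)}\sum_{j\text{ held by }i}w_{i,j}v_j^T,\qquad
c=\tau\sum_{\text{paths}}(e_1+e_N),\qquad \tau=\frac{Gh}{6\nu\sqrt N}.
\]

\emph{Condition number.} The links of a block form mutually orthogonal runs of at
most $2h-1$ consecutive links. Up to signs, the Gram matrix of a run is
tridiagonal with entries $(-1,2,-1)$. Its eigenvalues lie in
$[4\sin^2(\pi/4h),4\cos^2(\pi/4h)]$. Since $\cot(\pi/4h)\le2h-1\le\chi$, the
nonzero singular values of $A_i$ lie in $[a/\chi,a]$.

\emph{Optimal value.} On a path, let $\tilde e_j=e_j$ for $j\le\ell+1$ and
$\tilde e_j=\sigma e_j$ otherwise. Then $v_j=\pm(\tilde e_j-\tilde e_{j+1})$ and
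\begin{align}\label{split}
e_1+e_N=\frac{1+\sigma}{N}\sum_{j=1}^N\tilde e_j
+\sum_{j=1}^{N-1}t_j(\tilde e_j-\tilde e_{j+1}),\qquad
t_j\triangleq1-\frac{(1+\sigma)j}{N}\in[-1,1].
\end{align}
The first sum lies in $\ker A$. The second lies in the range of $A^T$, because
every link has a holder. If $\nu_+$ paths have sign $+1$, then
\begin{align}\label{value}
f^*=-D\|\proj_{\ker A}(c)\|=-2\tau D\sqrt{\nu_+/N},
\end{align}
and every $y^*$ with $c+A^Ty^*=\proj_{\ker A}(c)$ satisfies \eqref{saddle}.

\emph{The constant $G$.} In (b) and (c), let
$\alpha_j^0=\dist_{2h\mathbb Z}(j)/h$ and $\alpha_j^1=1-\alpha_j^0$. On each path
put $q^\iota=\sum_j\alpha_j^\iota t_j(\tilde e_j-\tilde e_{j+1})$. The weight
$\alpha_j^\iota$ vanishes on the links that type $\iota$ does not hold. So we can
choose $y^*$ with $A_i^Ty_i^*=-\frac{2\nu\tau}{m}q^\iota$ for every block $i$ of
type $\iota$ on this path, and this is a dual solution by \eqref{split}. The two
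end coordinates of $q^\iota$ are at most $1$ in absolute value, and the others are
at most $1/h+2/N\le2/h$. Hence $\|q^\iota\|^2\le2+4N/h^2\le5N/h^2$, and
\[
m\sum_i\|A_i^Ty_i^*\|^2\le20\,\nu^2\tau^2N/h^2 .
\]
In (a), divide each term of the second sum in \eqref{split} equally among the
holders of its link. The links of one block are orthogonal, so the left side is at
most $8\tau^2N$ and the same bound holds. Finally,
$mL=\|c\|=\tau\sqrt{2\nu}\le\nu\tau\sqrt N/h$. Since $1+\sqrt{20}<6$, Assumption
\ref{as}(c) holds. Thus the instance lies in $\mathcal P$ for every choice of
signs.

\emph{The adversary.} At the start it fixes $e_1$ and $e_N$ on each path, which
fixes $c$. To \emph{open depth} $k\le\ell$ on a path is to choose $e_{k+1}$,
$e_{N-k}$ and the vectors $w_{i,j}$ for the two links of depth $k$. To open the
middle link is to choose $\sigma$ and the vectors $w_{i,\ell+1}$. Each new vector
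is chosen orthogonal to all earlier choices and to all arguments submitted so far
in the same space. The dimensions allow this. Calls are answered using only the
links already opened.

In (b), when the $k$th call to the blocks of a path is submitted and $k\le\ell$,
the adversary opens depth $k$ on that path and then answers. In (c) it does the
same in round $k$. A link of greater depth involves only the vertices
$e_{k+1},\dots,e_{N-k}$. These vertices and the vectors $w_{i,j}$ of that link are
chosen after the submission, so the link contributes nothing to the answer. In
(b), if a path receives call number $\ell+1$, its middle link is first opened with
$\sigma=-1$. This happens on at most $mK/\ell=\nu/2$ paths.

In (a), split the calls into $\ell$ consecutive groups of at most $m/4$ calls.
After group $k$ the adversary opens depth $k$. The two links of this depth have
indices of equal parity. They are given to the blocks of the matching type that
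were not called in group $k$, and there are at least $m/4$ of these. The middle
link goes to all blocks of its type. A block called in group $k$ thus holds no
link of depth $k$. Its deeper links are orthogonal both to its shallower links and
to the argument $x$, and their vectors $w_{i,j}$ are orthogonal to the argument
$y$. So they affect neither the products, nor $\proj_{C_i}(x)$, nor
$\proj_{X\cap C_i}(x)=\proj_X(\proj_{C_i}(x))$.

\emph{Conclusion.} When the method stops, the adversary opens the remaining links.
In every case the signs of at least $\nu/2$ paths are still free. Setting all of
them to $-1$, or all to $+1$, gives two instances in $\mathcal P$ with the same
objective and the same answers, and hence the same $f(\hat x)$. By \eqref{value}
their optimal values differ by at least $2\tau D\sqrt{\nu/(2N)}$. On one of them,
\[
|f(\hat x)-f^*|\ge\tau D\sqrt{\frac{\nu}{2N}}=\frac{GDh}{6\sqrt{2\nu}\,N}
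\ge\frac{GDh}{90\sqrt\nu\,K}.
\]
Substituting $h$ and $\nu$ gives the three bounds.
\end{proof}

\section{Concluding remarks}
For deterministic methods, giving up projections onto the preimage sets costs a
factor $\Theta(1+\chi/\sqrt m)$ when the blocks are read one at a time, and
$\Theta(\chi)$ when they are read simultaneously. Ill-conditioned blocks are
therefore a setting in which a cyclic order is provably faster than full-matrix
updates in the worst case. The lower bounds concern high dimension and
$K\ge\chi^2$, and we report no experiments. We do not know whether the bound for
PDIG without the anchor is tight in $m$, or whether the logarithms in Theorem
\ref{th2} can be removed.

\end{document}
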